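\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Neural Networks of Displacement Rank One Attain\\ Barron's Rate up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
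\maketitle

\begin{abstract}
Zhao et al.\ proved that neural networks with weight matrices of low displacement rank (LDR) are universal approximators under spectral conditions on the displacement operators, and that $k$ blocks of size $n\times n$ approximate a Barron function with integrated squared error $O(1/k)$. A dense network of the same width achieves $O(1/(kn))$. We first show that universality holds at displacement rank one for every pair of operators. We then close the gap between the two rates up to logarithms. For every $k\ge1$, every sigmoidal activation and every input distribution on a ball, $k$ blocks of displacement rank one achieve expected squared error $O(\log^2n/(kn))$. The expectation is over one random signed permutation of the input coordinates. The same rate holds for circulant ReLU networks with a random sign flip, on targets of bounded path norm. Finally, we show that unless $k$ is exponential in $n$, dense step or ReLU networks of the same width can improve this rate only by logarithmic factors.
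\end{abstract}

\section{Introduction}
A fully connected layer with $n$ inputs and $n$ outputs stores $n^2$ weights, which is often more than a small device can afford. One remedy is to restrict the weight matrix to a structured family. Circulant and Toeplitz-like layers \cite{cheng,sindhwani} need $O(n)$ storage and $O(n\log n)$ time, and in experiments they lose little accuracy.

\textbf{LDR Neural Networks:} These families are examples of matrices of \emph{low displacement rank}. Zhao, Liao, Wang, Li, Tang, Pan and Yuan \cite{zhao} studied networks whose hidden layer consists of $k$ such blocks of size $n\times n$. Their main theorem gives universal approximation when the displacement operators $\bA,\bB$ are nonsingular and diagonalizable, $\bA^q=a\bI$ for some $q\le n$, $\bI-a\bB^q$ is nonsingular, and the eigenvalues of $\bB$ have distinct moduli. Its quantitative form bounds the squared error on Barron's class by $O(1/k)$.

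\textbf{Motivation of This Work:} Both results are proved by prescribing one column of each block and switching off the other $n-1$ neurons. The resulting network simulates a dense network with $k$ neurons, which also has $O(kn)$ parameters, so the argument shows no gain from the structure. In particular, the error $O(1/n)$ with $O(n)$ parameters that is announced in \cite{zhao} does not follow from the bound proved there. To explain compression, one must make many neurons of a block useful at once, although all of them share $O(n)$ weights.

\textbf{Technical Preview and Contributions:} We add rotated copies of many weight vectors into a single generating vector. Each neuron then receives its intended input together with interference from the others. We arrange the copies on a binary tree so that the effects of this interference cancel in pairs. The results are as follows.
\begin{itemize}
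\item Universal approximation at displacement rank one needs \emph{no condition} on the operators, and it holds for every continuous nonpolynomial activation (Theorem~\ref{t:uap}).
\item Our main result (Theorem~\ref{t:main}) lowers the squared error on Barron's class from $O(1/k)$ to $O(\log^2n/(kn))$, with an absolute constant. It holds for all $k\ge1$ and all sigmoidal activations. The operator $\bB$ is fixed, and $\bA$ is a random signed cyclic permutation drawn without reference to the target or the data.
\item The same rate holds for the sign-flipped circulant ReLU networks of \cite{cheng}, on targets of bounded path norm (Theorem~\ref{t:circ}). Thus \emph{one} circulant block has squared error $O(\log^2n/n)$. At the cost of one more logarithm, a single sign pattern serves all targets for a given input distribution.
\item For step and ReLU activations and $k$ at most $2^{n/2}$, these rates are optimal up to powers of $\log(kn)$, even among dense networks of the same width (Theorem~\ref{t:lower}). No such rate holds for arbitrary operators (Theorem~\ref{t:fixed}).
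\end{itemize}

\textbf{Outline:} Section 2 discusses earlier work, and Section 3 defines the networks and the problems. Section 4 treats universality, Section 5 proves the error bounds, and Section 6 proves the lower bounds. Section 7 concludes.

\section{Related Work}
\textbf{\textit{Universal Approximation \& Error Bounds:}} Cybenko \cite{cybenko} proved universality for sigmoidal activations, and Leshno et al.\ \cite{leshno} extended it to nonpolynomial ones. Using Maurey's sampling argument, Barron \cite{barron} obtained squared error $O(1/N)$ with $N$ unconstrained neurons. Makovoz \cite{makovoz} and Siegel and Xu \cite{siegel} improved the exponent by an amount of order $1/n$ in dimension $n$, which matters when $N$ is exponential in $n$. Zhang \cite{zhang} recently found sharp rates on H\"older classes, in fixed dimension, for deep networks whose weights depend affinely on few parameters.

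\textbf{\textit{Structured Matrices in Neural Networks:}} Universality of block-circulant networks is discussed in \cite{ding}. Liu, Jiao and Lim \cite{liu} proved universality of Toeplitz and Hankel networks with nonpolynomial activations. Their shallow construction also spends $n-1$ idle neurons on each useful one. Araujo et al.\ \cite{araujo} simulate low-rank dense layers by diagonal-circulant networks whose depth grows with the rank. Thomas et al.\ \cite{thomas} learn the displacement operators and bound the VC dimension. Structured random features \cite{le,choromanski} do use every row of a block, but they approximate a fixed kernel, with inner weights that do not adapt to the target. We know of no earlier bound for LDR networks on Barron's class that decays with the block size.

\textbf{\textit{Sources of the Method:}} Storing many vectors in a sum of transformed copies is the principle of Plate's holographic representations \cite{plate}. Random signs are a standard way to decorrelate the rows of a circulant matrix \cite{hinrichs,cheng}. Telescoping across levels of accuracy comes from multilevel Monte Carlo \cite{giles}. Closest in spirit is the work of Daniely and Granot \cite{daniely}. They use a chain of increasingly accurate estimators to encode a norm-bounded two-layer network on a finite sample, without bias and with variance $\epsilon^2$, in $\tilde O(\epsilon^{-2})$ bits. Their encoding is not an LDR network, and its estimators can be drawn independently. Here all levels share one weight vector, so their errors are dependent. Lemma~\ref{l:tree} controls this dependence.

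\section{Preliminaries on LDR Matrices and Neural Networks}
\subsection{Matrix Displacement}
For real $n\times n$ matrices, the Stein and Sylvester displacements are
\[
\Delta_{\bA,\bB}(\bM)=\bM-\bA\bM\bB,\qquad \nabla_{\bA,\bB}(\bM)=\bA\bM-\bM\bB .
\]
Unless stated otherwise, the \emph{displacement rank} of $\bM$ is the rank of $\Delta_{\bA,\bB}(\bM)$. Let $\bZ$ be the cyclic shift, $(\bZ\bv)_a=v_{a-1}$ with indices modulo $n$. Let $\bJ_p$ be the $p\times p$ matrix with ones on the superdiagonal and zeros elsewhere. The Krylov matrix $\bK_p(\bg)=[\bg|\bA\bg|\cdots|\bA^{p-1}\bg]$ satisfies
\begin{equation}\label{e:krylov}
\bK_p(\bg)-\bA\bK_p(\bg)\bJ_p=\bg\be_1^T .
\end{equation}
Our error bounds use two families of blocks.

\emph{Sign-flipped circulant blocks.} Let $\bD$ be diagonal with entries $\varepsilon_a=\pm1$, and take $\bA=\bD\bZ\bD$ and $\bB=\bJ_n$. The blocks are the matrices $\bK_n(\bg)$. They are exactly the products of $\bD$ with a circulant matrix.

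\emph{Staircase blocks.} Let $\bP$ be a signed permutation matrix and $\bA=\bP^T\bZ\bP$. Put $p_i=\lfloor n/(2i^2)\rfloor$ for $1\le i\le\sqrt{n/2}$, so that $\sum_ip_i<n$. Define
\[
\bB=\bJ_{p_1}\oplus\bJ_{p_2}\oplus\cdots\oplus\mathbf 0,\qquad
\bM(\bg)=[\bK_{p_1}(\bg)|\bK_{p_2}(\bg)|\cdots|\mathbf 0],
\]
where the zeros pad both matrices to size $n\times n$. For $1\le t\le n/2$, the column $\bA^{t-1}\bg$ occurs in $\bM(\bg)$ at least $q_t$ times, where
\begin{equation}\label{e:mult}
q_t=\big\lfloor\sqrt{n/(2t)}\big\rfloor,\qquad q_t^2\ge n/(8t).
\end{equation}

By \eqref{e:krylov}, the blocks of both families have displacement rank at most one. In both cases $\bA^n=\bI$ and $\bB$ is nilpotent, so $\Delta_{\bA,\bB}$ is invertible. A block is determined by the $n$ entries of $\bg$ and is applied by one cyclic convolution.

\subsection{LDR Neural Networks}
A network with $k$ blocks is a function
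\begin{equation}\label{e:net}
G(\bx)=c_0+\sum_{j=1}^{kn}\alpha_j\,\sigma(\bw_j^T\bx+\theta_j),\qquad
[\bw_1|\cdots|\bw_{kn}]=[\bW_1|\cdots|\bW_k],
\end{equation}
where each $\bW_i$ is $n\times n$. As in \cite{barron}, we include an output constant $c_0$, and we call $\sigma$ \emph{sigmoidal} if it is bounded and measurable with limit $0$ at $-\infty$ and $1$ at $+\infty$. The ReLU is $z_+=\max(z,0)$, and the step function is $1_{z>0}$.

Let $\mathcal C_k(\bD)$ be the set of ReLU networks with $k$ sign-flipped circulant blocks. Let $\mathcal S_k^\sigma(\bP)$ be the set of networks with activation $\sigma$ and $k$ staircase blocks. All blocks of a network share the same $\bD$ or $\bP$. These networks have at most $3kn+1$ trainable parameters and are evaluated in $O(kn\log n)$ operations.

\subsection{Problem Statement}
Write $|\cdot|$ for the Euclidean norm and $\Omega_r=\{\bx\in\R^n:|\bx|\le r\}$. For a probability measure $\mu$ on $\Omega_r$, put $\|f\|_\mu^2=\int f^2d\mu$. We address three questions, in Sections 4, 5 and 6 respectively.
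\begin{itemize}
\item For which $(\bA,\bB)$ are networks of displacement rank one universal?
\item How small can $\|f-G\|_\mu^2$ be made with $k$ blocks?
\item How much better can a dense network of the same width do?
\end{itemize}

\section{The Universal Approximation Property for Arbitrary Operators}
We begin by removing all hypotheses from \cite[Theorem 4.1]{zhao}.

\begin{theorem}\label{t:column}
Let $\bA,\bB$ be any real $n\times n$ matrices. There is an index $j$ such that every $\bv\in\R^n$ is the $j$-th column of a real matrix $\bM$ with $\operatorname{rank}\Delta_{\bA,\bB}(\bM)\le1$. The same is true for $\nabla_{\bA,\bB}$.
\end{theorem}
\begin{proof}
Suppose first that $\bB$ has a real eigenvalue $\eta$. Choose $\by$ and $j$ with $\by^T\bB=\eta\by^T$ and $y_j=1$. Then $\bM=\bv\by^T$ has $j$-th column $\bv$, and its two displacements are $(\bv-\eta\bA\bv)\by^T$ and $(\bA\bv-\eta\bv)\by^T$.

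Otherwise $\bB^T$ has an invariant plane $H$ on which its characteristic polynomial $z^2-sz+p$ has no real root. For $\by\in H$ put $\bar\by=(\bB^T-s\bI)\by$, so that
\[
\by^T\bB=\bar\by^T+s\by^T,\qquad \bar\by^T\bB=-p\by^T .
\]
Choose a coordinate $j$ that does not vanish identically on $H$. If $\by\neq0$, then $\by$ and $\bar\by$ span $H$, and hence $(y_j,\bar y_j)\ne(0,0)$. The linear map $\by\mapsto(y_j,\bar y_j)$ is therefore a bijection from $H$ to $\R^2$.

Taking $(y_j,\bar y_j)=(1,0)$ and $\bM=\bv\by^T+\bA\bv\bar\by^T$ gives
\[
\bM\be_j=\bv,\qquad \Delta_{\bA,\bB}(\bM)=(\bI-s\bA+p\bA^2)\bv\by^T .
\]
Taking $(y_j,\bar y_j)=(0,1)$ and $\bM=\bA\bv\by^T+\bv\bar\by^T$ gives
\[
\bM\be_j=\bv,\qquad \nabla_{\bA,\bB}(\bM)=(\bA^2-s\bA+p\bI)\bv\by^T .\qedhere
\]
\end{proof}

\begin{theorem}[Universal Approximation for Arbitrary Operators]\label{t:uap}
Let $\bA,\bB$ be any real $n\times n$ matrices and let $\sigma$ be continuous. The networks \eqref{e:net}, with any number of blocks of displacement rank at most one, are dense in $C([0,1]^n)$ if and only if $\sigma$ is not a polynomial. This holds for either type of displacement.
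\end{theorem}
\begin{proof}
By \cite{leshno}, unconstrained networks with one hidden layer are dense if and only if $\sigma$ is not a polynomial. Each such network has the required form. Indeed, as in \cite{zhao}, we place each weight vector in its own block, using Theorem~\ref{t:column}, and give the other columns output weight zero.
\end{proof}

\section{Error Bounds on LDR Neural Networks}
Barron's class $\Gamma_C$ consists of the real functions on $\Omega_r$ of the form
\[
f(\bx)=f(0)+\int(e^{i\omega^T\bx}-1)\,\hat F(d\omega),\qquad\int|\omega|\,|\hat F|(d\omega)\le C,
\]
where $\hat F$ is a complex measure. Our benchmark is the following result.

\begin{theorem}[Barron \cite{barron}]
Let $f\in\Gamma_C$, let $\sigma$ be sigmoidal and let $\mu$ be a probability measure on $\Omega_r$. For each $N\ge1$, some unconstrained network $G$ with $N$ neurons satisfies $\|f-G\|_\mu^2\le4r^2C^2/N$.
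\end{theorem}

The bound in \cite[Theorem 5.2]{zhao} is obtained from the case $N=k$. We aim for $N=kn$, and we work with a class that contains $\Gamma_C$.

\begin{definition}
An \emph{atom} is a pair $(\bw,\phi)$, where $|\bw|\le1$ and $\phi:\R\to\R$ is $1$-Lipschitz with $\phi(0)=0$. The class $\mathcal L_C$ consists of the functions
\[
f(\bx)=f(0)+C\,\E\,\phi(\bw^T\bx),\qquad\bx\in\Omega_r,
\]
where $(\bw,\phi)$ is a random atom. The subclass $\mathcal V_C$ is obtained by requiring $\phi(z)=a((z+b)_+-b_+)$ with $|a|\le1$ and $b\in\R$.
\end{definition}

The class $\mathcal V_C$ contains every one-hidden-layer ReLU network, of any width, whose path norm $\sum_j|\alpha_j||\bw_j|$ is at most $C$. To see that $\Gamma_C\subset\mathcal L_C$, write $\hat F=e^{i\theta(\omega)}|\hat F|$ and draw $\omega$ from $|\omega||\hat F|(d\omega)/C$. Set $\bw=\omega/|\omega|$ and $\phi(z)=(\cos(|\omega|z+\theta(\omega))-\cos\theta(\omega))/|\omega|$, and assign any remaining probability to $\phi=0$.

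Throughout this section $n\ge16$, and
\[
\ell=\log_2n,\qquad L=\lfloor\ell\rfloor-3,\qquad m=2^{L+2}-3\le n/2,\qquad\Lambda=2L+1 .
\]
Our network families are invariant under scaling the input, scaling the output and adding constants. Replacing $f$ by $(f(r\,\cdot)-f(0))/(rC)$, we therefore assume $r=C=1$ and $f(0)=0$ in the lemmas and proofs. We regard $\bx$ as a random vector with law $\mu$, independent of everything else. We write $\|X\|=(\E X^2)^{1/2}$, where the expectation is over all randomness, including $\bx$.

\subsection{Interference Between Columns}
\begin{definition}
Random orthogonal matrices $\bU_1,\dots,\bU_m$ have \emph{interference at most $\kappa$} on a subspace $H\subset\R^n$ if, for every $t$ and all deterministic $\bv_s\in H$,
\begin{equation}\label{e:interf}
\Big\|\sum_{s\ne t}\bx^T\bU_t\bU_s^T\bv_s\Big\|^2\le\kappa\sum_{s\ne t}|\bv_s|^2 .
\end{equation}
\end{definition}

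For a fixed sign pattern, the relevant quantity is the peak of the power spectrum of the sign-flipped input,
\[
S(\mu,\bD)=\max_{0\le j<n}\int\Big|\sum_a\varepsilon_ax_ae^{2\pi ija/n}\Big|^2d\mu(\bx).
\]

\begin{lemma}\label{l:interf}
Let $\tau$ be a uniformly random injection of $\{1,\dots,m\}$ into $\{0,\dots,n-1\}$. Inequality \eqref{e:interf} holds in each of the following cases.

i) $\bU_t=(\bP^T\bZ\bP)^{t-1}$ with $\bP$ uniformly random, $H=\R^n$ and $\kappa=2/(n-1)$.

ii) $\bU_t=(\bD\bZ\bD)^{\tau(t)}$ with $\bD$ uniformly random and independent of $\tau$, $H=\R^n$ and $\kappa=2/(n-1)$.

iii) $\bU_t=(\bD\bZ\bD)^{\tau(t)}$ with $\bD$ fixed, $H=(\bD\mathbf 1)^\perp$ and $\kappa=2S(\mu,\bD)/(n-1)$.
\end{lemma}
\begin{proof}
Fix $t$ and condition on $\bx$. In each case $\bU_t\bU_s^T=\bA^{\delta_s}$, where the $\delta_s$ for $s\ne t$ are distinct nonzero residues modulo $n$. In ii) and iii) they form a uniformly random injection into the nonzero residues.

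In case i) write $\bP=\bD\bPi$, with independent uniform signs $\bD$ and permutation $\bPi$. In case ii) put $\bPi=\bI$. The sum in \eqref{e:interf} is then $\sum_{a\neq b}\varepsilon_a\varepsilon_bc_{ab}$, where $c_{ab}=(\bPi\bx)_a(\bPi\bv_s)_b$ if $a-b=\delta_s$, and $c_{ab}=0$ if there is no such $s$. Its mean square over the signs is
\[
\sum_{a<b}(c_{ab}+c_{ba})^2\le2\sum_{s\ne t}\sum_a(\bPi\bx)_a^2(\bPi\bv_s)_{a-\delta_s}^2 .
\]
Average over $\bPi$ in case i) and over $\tau$ in case ii). Either way, the inner sum has mean $\frac1{n-1}\sum_{a\ne b}x_a^2(\bv_s)_b^2\le|\bv_s|^2/(n-1)$.

For iii), define $c_s\in\R^n$ by $c_s(\delta)=\bx^T\bA^\delta\bv_s$. Since $\sum_\delta\bA^\delta=\bD\mathbf 1\mathbf 1^T\bD$ annihilates $H$, the entries of $c_s$ sum to zero. For $s\ne s'$, the Cauchy--Schwarz inequality now gives
\[
\E_\tau\,c_s(\delta_s)c_{s'}(\delta_{s'})
=\frac{c_s(0)c_{s'}(0)-\sum_{\delta\ne0}c_s(\delta)c_{s'}(\delta)}{(n-1)(n-2)}
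\le\frac{|c_s|\,|c_{s'}|}{(n-1)(n-2)} .
\]
Also $\E_\tau c_s(\delta_s)^2\le|c_s|^2/(n-1)$. There are at most $n-1$ indices $s$, so
\[
\E_\tau\Big(\sum_{s\ne t}c_s(\delta_s)\Big)^2\le\frac2{n-1}\sum_{s\ne t}|c_s|^2 .
\]
Finally, $c_s$ is the cyclic correlation of $\bD\bx$ and $\bD\bv_s$. With the unnormalized discrete Fourier transform, Parseval's identity gives $|c_s|^2=\frac1n\sum_j|\widehat{\bD\bx}(j)|^2|\widehat{\bD\bv_s}(j)|^2$. The mean of this over $\bx$ is at most $S(\mu,\bD)|\bv_s|^2$.
\end{proof}

\subsection{Many Neurons from One Vector}
If $\bg=\sum_s\bU_s^T\bw_s$, then $\bx^T\bU_t\bg$ equals $\bw_t^T\bx$ up to an error of mean square at most $\kappa m$. When $m$ is of order $n$, this error can be as large as the signal, and a nonlinear activation turns it into a bias that averaging does not remove. The following construction cancels that bias.

Let $f(\bx)=\E\,\phi(\bw^T\bx)$ for a random atom, and let $\bU=(\bU_1,\dots,\bU_m)$ be random orthogonal matrices. Regard $V=\{1,\dots,2^{L+1}-1\}$ as a binary tree in which the parent of $u\ge2$ is $u'=\lfloor u/2\rfloor$. Write $V_u=\{u,u'\}$ for the edge above $u$. Put $\beta_u=2^{-\lfloor\log_2u\rfloor}$, so that $\sum_{u\ge2}\beta_u=L$. Attach a copy $(\bw_v,\phi_v)$ of the atom to each vertex and a fair coin to each edge, all mutually independent and independent of $(\bx,\bU)$. Write $z_v=\bw_v^T\bx$.

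Each position $t\in\{1,\dots,m\}$ receives a vertex $i(t)$ and a coefficient $\gamma_t$. Position $1$ receives $(i(1),\gamma_1)=(1,1)$. For $u\ge2$, the two positions in $T_u=\{2u-2,2u-1\}$ receive the two pairs
\[
(u,\ \beta_u)\qquad\text{and}\qquad(u',\ -\beta_u),
\]
in the order decided by the coin of $V_u$. The numbers $|\gamma_t|$ are deterministic and satisfy
\begin{equation}\label{e:gamma}
\sum_t|\gamma_t|=\Lambda,\qquad t\,|\gamma_t|\le4 .
\end{equation}
With $\rho_t=|\gamma_t|^{1/2}$, define
\begin{equation}\label{e:F}
\bg=\sum_{s=1}^m\rho_s\bU_s^T\bw_{i(s)},\qquad
y_t=\frac{\bx^T\bU_t\bg}{\rho_t},\qquad
F=\sum_{t=1}^m\gamma_t\,\phi_{i(t)}(y_t).
\end{equation}
The interference at position $t$ due to a set of vertices $Q\subset V$ is
\[
\eta_t(Q)=\frac1{\rho_t}\sum_{s\ne t,\ i(s)\in Q}\rho_s\,\bx^T\bU_t\bU_s^T\bw_{i(s)} .
\]
It is additive in $Q$, and $y_t=z_{i(t)}+\eta_t(V)$.

We also need a correction term. Set
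\[
\tilde y_1=z_1,\qquad\tilde y_t=z_{i(t)}+\eta_t(V\setminus V_u)\quad\text{for }t\in T_u .
\]
Independently of everything else, draw a position $t^*$ with $\Pr(t^*=t)=|\gamma_t|/\Lambda$, and put
\begin{equation}\label{e:R}
R=\Lambda\operatorname{sgn}(\gamma_{t^*})\big[\phi_{i(t^*)}(\tilde y_{t^*})-\phi_{i(t^*)}(y_{t^*})\big].
\end{equation}
Both $y_t$ and $\tilde y_t$ are linear forms in $\bx$, so $R$ is a sum of two ridge functions.

\begin{lemma}\label{l:tree}
Suppose that $\bU$ has interference at most $\kappa$ on $H$, that $\kappa\ge2/n$, and that $\bw\in H$ almost surely. Then $\E[F+R\mid\bx,\bU]=f(\bx)$, and
\[
\|F-f\|\le14\,\ell\sqrt\kappa,\qquad\|F+R-f\|\le14\,\ell\sqrt\kappa .
\]
\end{lemma}
\begin{proof}
We compare $F$ with
\[
F_0=\sum_t\gamma_t\phi_{i(t)}(z_{i(t)})\qquad\text{and}\qquad
\tilde F=\sum_t\gamma_t\phi_{i(t)}(\tilde y_t).
\]

\emph{Step 1: the sum without interference.} The coefficients assigned to a vertex $v$ that is not a leaf add up to $\beta_v-2(\beta_v/2)=0$. Each leaf has coefficient $2^{-L}$. Thus $F_0$ is the average of $\phi_v(z_v)$ over the $2^L$ leaves. Given $(\bx,\bU)$, these terms are independent, have mean $f(\bx)$ and are bounded by $1$ in absolute value. Hence
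\begin{equation}\label{e:step1}
\E[F_0\mid\bx,\bU]=f(\bx),\qquad\|F_0-f\|^2\le2^{-L}\le16/n\le8\kappa .
\end{equation}

\emph{Step 2: the size of the interference.} The number $\nu(Q)=\sum_{s:\,i(s)\in Q}|\gamma_s|$ does not depend on the coins. We have $\nu(V)=\Lambda$ and $\nu(\{v\})\le2\beta_v$, so $\nu(V_u)\le6\beta_u$. Conditioning on the atoms and coins and applying \eqref{e:interf}, we obtain
\begin{equation}\label{e:eta}
\|\eta_t(Q)\|^2\le\kappa\,\nu(Q)/|\gamma_t| .
\end{equation}

\emph{Step 3: each edge contributes a centered error.} For $u\ge2$ and $Q\subset V\setminus V_u$, define
\[
X_u(Q)=\sum_{t\in T_u}\gamma_t\,\Psi_{i(t)}(\eta_t(Q)),\qquad
\Psi_v(\eta)=\phi_v(z_v+\eta)-\phi_v(z_v).
\]
With $X_u=X_u(V\setminus V_u)$ we have $\tilde F-F_0=\sum_{u\ge2}X_u$.

Let $\mathcal G_u$ consist of the two atoms of $V_u$ and the coin of $V_u$. Let $\E_u$ denote integration over $\mathcal G_u$ alone. If $Q$ is disjoint from $V_u$, then no $\eta_t(Q)$ depends on $\mathcal G_u$. Indeed, its defining sum omits every copy of the two atoms, and so it omits both positions in $T_u$ whatever the coin shows.

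Fix all variables outside $\mathcal G_u$. The two numbers $\eta_t(Q)$, $t\in T_u$, are then fixed, and
\[
X_u(Q)=\beta_u\big[\Psi_u(\eta)-\Psi_{u'}(\eta')\big],
\]
where $(\eta,\eta')$ lists these two numbers in uniformly random order. The random functions $\Psi_u$ and $\Psi_{u'}$ have the same law and are independent of that order. Therefore
\begin{equation}\label{e:center}
\E_uX_u(Q)=0 .
\end{equation}
Together with \eqref{e:step1}, this gives $\E[\tilde F\mid\bx,\bU]=f(\bx)$.

\emph{Step 4: the edge errors are almost orthogonal.} Each $\Psi_v$ is $1$-Lipschitz and vanishes at $0$. By \eqref{e:eta}, $\|X_u\|\le2\beta_u\sqrt{\kappa\Lambda/\beta_u}$, that is, $\|X_u\|^2\le4\kappa\Lambda\beta_u$. An edge meets at most five edges, counting itself. Hence
\[
\sum_{u,v:\ V_u\cap V_v\ne\emptyset}|\E X_uX_v|\le5\sum_{u\ge2}\|X_u\|^2\le20\kappa\Lambda L .
\]

Now let $V_u$ and $V_v$ be disjoint, and put $Q=V\setminus(V_u\cup V_v)$. Then $X_u(Q)$ does not depend on $\mathcal G_v$, and $X_v(Q)$ does not depend on $\mathcal G_u$. By \eqref{e:center}, each of the products $X_u(Q)X_v$, $X_uX_v(Q)$ and $X_u(Q)X_v(Q)$ has mean zero. It follows that
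\[
\E X_uX_v=\E\big[(X_u-X_u(Q))(X_v-X_v(Q))\big].
\]
We have $|X_u-X_u(Q)|\le\beta_u\sum_{t\in T_u}|\eta_t(V_v)|$, so \eqref{e:eta} yields
\[
\|X_u-X_u(Q)\|\le2\beta_u\sqrt{6\kappa\beta_v/\beta_u}=\sqrt{24\kappa\beta_u\beta_v}.
\]
The same bound holds with $u$ and $v$ exchanged. Thus $|\E X_uX_v|\le24\kappa\beta_u\beta_v$. Summing over all ordered pairs of edges and using $L\le\Lambda/2$, we get
\begin{equation}\label{e:step4}
\|\tilde F-F_0\|^2\le20\kappa\Lambda L+24\kappa L^2\le16\kappa\Lambda^2 .
\end{equation}

\emph{Step 5: the correction.} We have $y_1-\tilde y_1=\eta_1(V)$, and $y_t-\tilde y_t=\eta_t(V_u)$ for $t\in T_u$. By \eqref{e:eta}, their mean squares are at most $\kappa\Lambda$ and $6\kappa$ respectively. Therefore
\[
\|R\|^2\le\Lambda\sum_t|\gamma_t|\,\|y_t-\tilde y_t\|^2\le\Lambda(\kappa\Lambda+12\kappa L)\le7\kappa\Lambda^2 .
\]
Averaging $R$ over $t^*$ alone gives $\tilde F-F$. This proves that $\E[F+R\mid\bx,\bU]=f(\bx)$. Since conditional expectation is an orthogonal projection, it also shows that $\|F-\tilde F\|$ and $\|F+R-\tilde F\|$ are at most $\|R\|$. By \eqref{e:step1} and \eqref{e:step4}, both errors in the lemma are at most
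\[
\big(\sqrt8+(4+\sqrt7)\Lambda\big)\sqrt\kappa\le7(\Lambda+1)\sqrt\kappa\le14\,\ell\sqrt\kappa .\qedhere
\]
\end{proof}

\subsection{The Error Bounds}
It remains to realize $F$ and $R$ by blocks. For sigmoidal activations we use the repeated columns of a staircase block to approximate each $\phi_{i(t)}$.

\begin{theorem}[Error Bound for Sigmoidal LDR Networks]\label{t:main}
Let $n\ge16$ and $k\ge1$. Let $\sigma$ be sigmoidal, let $\mu$ be a probability measure on $\Omega_r$, and let $f\in\mathcal L_C$, for instance $f\in\Gamma_C$. For a uniformly random signed permutation matrix $\bP$,
\[
\E_{\bP}\inf_{G\in\mathcal S^\sigma_k(\bP)}\|f-G\|_\mu^2\le10^4\,\frac{r^2C^2\log_2^2n}{kn}.
\]
\end{theorem}
\begin{proof}
We first make the atoms monotone. Let $\bar z$ be the point of $[-1,1]$ nearest to $z$. Replace $\phi$ by $z\mapsto(\phi(\bar z)\pm\bar z)/2$, with a fair random sign. This function is monotone and $1$-Lipschitz, vanishes at $0$, and is constant on each side of $[-1,1]$. The new random atom represents $f/2$. Apply Lemma~\ref{l:tree} to it, with the matrices of Lemma~\ref{l:interf}~i). Since $2/(n-1)\le32/(15n)$, both $F$ and $F+R$ approximate $f/2$ with mean squared error at most $420\ell^2/n$.

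Next we replace such a function $\phi$ by $q$ steps. By symmetry suppose that $\phi$ is nondecreasing, and let $h=\phi(1)-\phi(-1)\le2$. If $h=0$, no steps are needed. Otherwise draw $\xi$ uniformly from $(0,1)$. For $0\le j<q$, let $b_j$ be the largest solution of $\phi(b_j)=\phi(-1)+(j+\xi)h/q$, and set
\[
\phi^{[q]}(y)=\phi(-1)+\frac hq\sum_{j=0}^{q-1}1_{y>b_j}.
\]
For fixed $y$, the sum counts the $j$ with $j+\xi<q(\phi(y)-\phi(-1))/h$. It is therefore an unbiased rounding of the right-hand side to an adjacent integer. Hence $\phi^{[q]}(y)$ has mean $\phi(y)$ and variance at most $h^2/(4q^2)\le q^{-2}$. Moreover, $\Pr(y=b_j)=0$ for each $j$.

Use an independent $\xi$ for each replacement. Replace the $t$-th term of $F$ by $q_t$ steps and each of the two terms of $R$ by $q_1$ steps, and call the results $F^\circ$ and $R^\circ$. The condition $y_t>b$ reads $(\bA^{t-1}\bg)^T\bx-\rho_tb>0$. By \eqref{e:mult}, $F^\circ$ is thus a step network with the single block $\bM(\bg)$. Each term of $R^\circ$ needs one more block, generated by its own weight vector. The replacements add conditionally independent errors of mean zero. By \eqref{e:mult} and \eqref{e:gamma}, their total variance is at most
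\[
\sum_t\gamma_t^2\,\frac{8t}n+2\Lambda^2\,\frac8n\le\frac{32\Lambda+16\Lambda^2}n\le\frac{64\ell^2}n .
\]
So $F^\circ$ and $F^\circ+R^\circ$ both have mean squared error at most $484\ell^2/n$, and the latter has conditional mean $f(\bx)/2$ given $(\bx,\bP)$.

If $k\le2$, take $G=2F^\circ$. If $k\ge3$, let $G$ be twice the average of $\lfloor k/3\rfloor\ge k/5$ copies of $F^\circ+R^\circ$ that share $\bP$ and are otherwise independent. The errors of these copies are uncorrelated. In both cases $G$ is a step network with at most $k$ staircase blocks, and
\[
\|f-G\|^2\le4\cdot\frac5k\cdot\frac{484\ell^2}n\le\frac{10^4\ell^2}{kn}.
\]

Finally, replace each step $1_{z>0}$ in $G$ by $\sigma(\lambda z)$. This multiplies the generating vectors and the biases by $\lambda$, so it gives a network $G_\lambda\in\mathcal S_k^\sigma(\bP)$. Almost surely no neuron with nonzero output weight has $z=0$, and the output weights are uniformly bounded. Bounded convergence gives $\|G_\lambda-G\|\to0$ as $\lambda\to\infty$. The left-hand side of the theorem is at most $\|f-G_\lambda\|^2$ for every $\lambda$, which completes the proof.
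\end{proof}

The function $(z+1)_+-z_+$ is sigmoidal, so Theorem~\ref{t:main} also holds for ReLU networks with $2k$ staircase blocks. For targets in $\mathcal V_C$, no column needs to be repeated and circulant blocks suffice.

\begin{theorem}[Error Bound for Circulant ReLU Networks]\label{t:circ}
Let $n\ge16$ and let $\mu$ be a probability measure on $\Omega_r$.

i) For every $f\in\mathcal V_C$ and $k\ge1$, and uniformly random signs $\bD$,
\[
\E_{\bD}\inf_{G\in\mathcal C_k(\bD)}\|f-G\|_\mu^2\le2100\,\frac{r^2C^2\log_2^2n}{kn}.
\]

ii) For every fixed $\bD$ and every $k\ge1$,
\[
\sup_{f\in\mathcal V_C}\ \inf_{G\in\mathcal C_k(\bD)}\|f-G\|_\mu^2\le4320\,\max\{S(\mu,\bD),r^2\}\,\frac{C^2\log_2^2n}{kn}.
\]

iii) For $0<\zeta<1$, uniformly random signs satisfy $S(\mu,\bD)\le4r^2\ln(2n/\zeta)$ with probability at least $1-\zeta$.
\end{theorem}
\begin{proof}
i) Apply Lemma~\ref{l:tree} with the matrices of Lemma~\ref{l:interf}~ii). We have
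\[
(y_t+b)_+=\rho_t^{-1}\big((\bA^{\tau(t)}\bg)^T\bx+\rho_tb\big)_+ .
\]
Since $\tau$ is injective, $F\in\mathcal C_1(\bD)$. The function $R$ consists of two neurons, so $F+R\in\mathcal C_3(\bD)$. Both have mean squared error at most $420\ell^2/n$. Use $F$ if $k\le2$. Otherwise average $\lfloor k/3\rfloor\ge k/5$ copies of $F+R$ that are independent given $\bU$.

ii) Put $\kappa=2\max\{S(\mu,\bD),1\}/(n-1)$. Let $\bw_H$ be the orthogonal projection of $\bw$ onto $H=(\bD\mathbf 1)^\perp$, and let $f_H(\bx)=\E\,\phi(\bw_H^T\bx)$. Construct $F$ and $R$ for $f_H$, using Lemma~\ref{l:interf}~iii). With a fresh atom, set $R_1=\phi(\bw^T\bx)-\phi(\bw_H^T\bx)$. Its conditional mean given $(\bx,\bU)$ is $f-f_H$, and
\[
\|R_1\|^2\le\|\bx^T\bD\mathbf 1\|^2/n\le S(\mu,\bD)/n\le\kappa .
\]
Hence $F\in\mathcal C_1(\bD)$ and $F+R+R_1\in\mathcal C_5(\bD)$ are both within $(14\ell+1)\sqrt\kappa\le15\ell\sqrt\kappa$ of $f$, and the latter is unbiased given $(\bx,\bU)$. Use $F$ if $k\le4$. Otherwise average $\lfloor k/5\rfloor\ge k/9$ conditionally independent copies of $F+R+R_1$. The mean squared error is at most $9\cdot225\,\ell^2\kappa/k$, so some realization satisfies the stated bound.

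iii) Let $X$ be a Rademacher sum of variance $a>0$, and let $g$ be an independent standard normal variable. Since $\E e^{\lambda X}\le e^{\lambda^2a/2}$,
\[
\E e^{X^2/(4a)}=\E e^{gX/\sqrt{2a}}\le\E e^{g^2/4}=\sqrt2 .
\]
For fixed $\bx$ and $j$, the real and imaginary parts of $\widehat{\bD\bx}(j)$ are Rademacher sums whose variances add up to $|\bx|^2\le1$. Convexity of the exponential gives $\E_{\bD}\exp(|\widehat{\bD\bx}(j)|^2/4)\le\sqrt2$. Jensen's inequality in $\bx$, Markov's inequality and a union bound over $j$ then give $\Pr(S(\mu,\bD)>s)\le\sqrt2\,ne^{-s/4}$.
\end{proof}

\section{Lower Bounds}
We first show that removing the structure gains at most logarithmic factors. The proof is a standard count of sign patterns, and it places no restriction on the size of the weights.

\begin{theorem}\label{t:lower}
Let $N\ge2$, and let $d=O(\log N)$ be the least positive integer with $2^d\ge17N(d+1)^2$. Let $n\ge d$, and let $\sigma$ be the step function or the ReLU. There are a probability measure $\mu$ on $\Omega_1$ and functions $f_1\in\Gamma_1$ and $f_2\in\mathcal V_1$ such that every unconstrained network $G$ with $N$ neurons satisfies
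\[
\|f_1-G\|_\mu^2\ge\frac1{336\,Nd^4},\qquad\|f_2-G\|_\mu^2\ge\frac1{544\,Nd^6}.
\]
\end{theorem}
\begin{proof}
Let $\mu$ be uniform on the $p=2^d$ points $\bx=\mathbf z/\sqrt d$, $\mathbf z\in\{\pm1\}^d$, placed in the first $d$ coordinates. By minimality of $d$, we have $p<34Nd^2$.

A linear space of dimension $q$ of functions on $p$ points yields at most $(p+1)^q$ positivity sets, by Sauer's lemma \cite[Chapter 3]{anthony}. So there are at most $(p+1)^{N(d+1)}$ choices for the sets on which the $N$ neurons have positive input. Once these sets are fixed, $G$ lies in a space of dimension at most $N(d+1)+1$. The number of possible sets $\{G>0\}$ is therefore at most $(p+1)^{2N(d+1)+1}\le2^{3N(d+1)^2}$, which is less than $e^{p/8}$.

By Hoeffding's inequality, a uniformly random subset differs from a given one in at most $p/4$ points with probability at most $e^{-p/8}$. Hence there is a $\pm1$-valued function $\chi$ such that $\{\chi>0\}$ differs from every set $\{G>0\}$ in more than $p/4$ points. Thus $\|\gamma\chi-G\|_\mu^2\ge\gamma^2/4$ for all $G$ and all $\gamma>0$.

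Expand $\chi=\sum_Tc_T\chi_T$ in the characters $\chi_T=\prod_{a\in T}z_a$. By Parseval's identity, $\sum_T|c_T|\le\sqrt p$. On the support of $\mu$,
\[
\chi_T=\cos\Big(\frac\pi2\sum_{a\in T}(1-\sqrt d\,x_a)\Big),
\]
and this cosine has frequency of norm at most $\pi d/2$. So $\gamma\chi$ extends to a function $f_1\in\Gamma_1$ for $\gamma=2/(\pi d\sqrt p)$.

For $T\ne\emptyset$, the character $\chi_T$ is also a function of $|T|^{-1/2}\sum_{a\in T}x_a$. It alternates in sign on $|T|+1$ points with spacing $2/\sqrt{d|T|}$. Its piecewise linear interpolant has slopes of size at most $d$, so it is represented by a ReLU network of path norm at most $2d^2$. Hence $\gamma\chi$ extends to a function $f_2\in\mathcal V_1$ for $\gamma=1/(2d^2\sqrt p)$. Substituting $p<34Nd^2$ gives both bounds.
\end{proof}

For $N=kn$, the condition $n\ge d$ holds whenever $n$ is large and $k\le2^{n/2}$. The theorem also separates the two models at equal cost. A dense step or ReLU network with $3kn+1$ parameters has fewer than $3k$ neurons. For fixed $k$ its worst-case error is therefore bounded away from zero as $n\to\infty$, while the bounds of Section 5 tend to zero.

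Our last result explains why Section 5, unlike Section 4, cannot treat arbitrary operators.

\begin{theorem}\label{t:fixed}
For every $k$ there is $c_k>0$ with the following property. Let $n$ be even, and let $\mathcal N$ be either

i) $\mathcal C_k(\bD)$ for any fixed $\bD$, or

ii) the set of ReLU networks with $k$ blocks of displacement rank at most one, where $\bA=\bI$ and $\bI-\bB$ is nonsingular.

\noindent Then there are a probability measure $\mu$ on $\Omega_1$ and $f\in\mathcal V_1$ with $\inf_{G\in\mathcal N}\|f-G\|_\mu^2\ge c_k$.
\end{theorem}
\begin{proof}
Maiorov's lower bound \cite{maiorov} implies that the sums of $2k$ continuous ridge functions are not dense in $L^2$ of the unit disk. These sums form a cone, and finite ReLU networks are dense. So some ReLU network $f_0$ on the disk, of path norm at most $1$, has squared distance $c_k>0$ from that cone under the uniform probability measure.

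Embed the disk isometrically in $\R^n$ by
\[
(z_1,z_2)\mapsto\sqrt{2/n}\;\bD\,(z_1,z_2,z_1,z_2,\dots)^T,
\]
with $\bD=\bI$ in case ii). Transport the uniform measure and the weights of $f_0$ to obtain $\mu$ and $f\in\mathcal V_1$. In case i), on the embedded disk the form $\bx^T(\bD\bZ\bD)^t\bg$ depends only on the parity of $t$, so each block contributes two ridge functions. In case ii), $\Delta_{\bA,\bB}(\bM)=\bM(\bI-\bB)$, so each block has rank at most one and contributes one ridge function. In both cases every $G\in\mathcal N$ restricts to a member of the cone.
\end{proof}

Case ii) includes operator pairs that satisfy all the hypotheses of \cite{zhao}. Case i) shows that no single sign pattern works for all input distributions.

\section{Conclusion}
Networks of displacement rank one are universal for every choice of operators. With a randomized shift operator, they match Barron's bound for dense networks of the same width up to a factor $O(\log^2n)$, while using a constant number of parameters per neuron. The numerical constants have not been optimized, and they improve on the bound $4r^2C^2/k$ only for large $n$. We do not know whether the factor $\log^2n$ is necessary, or whether some deterministic pair of operators achieves a comparable rate for all targets and all input distributions.

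\end{document}
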